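# The Price of Outcome-Free Weighting for Average Regression Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many treatment effect estimators are weighted sums of outcomes, with weights computed from covariates alone. With a fixed design and a convex regression class, this restriction is known to cost only a constant factor. We study its cost when the design is random. Bounded outcomes are observed in a source sample, and the parameter is a regression functional averaged over the population of an independent target sample. Its Riesz representer is bounded in mean square. The answer depends on what is known about the source covariate distribution.

If that distribution is known, weights based on $35n^2$ observations attain the minimax root mean squared error of all estimators based on $n$ observations, up to a factor 4 and an $O(1/n)$ term. This holds for arbitrary classes of regression functions and target populations. The squaring is necessary even for convex regression classes: for every $b\in(0,1/2]$, there is a model with minimax rate $n^{-b}$ and best weighting rate $n^{-b/2}$. If the source density is only known to be bounded above and below, and the regression class is convex and symmetric, then $n^5$ observations suffice, with the factor 4 replaced by one of order $\log^3n$. Some logarithmic loss is unavoidable there. For general source models there is no guarantee: a root-$n$ estimator can exist while no weighting estimator is uniformly consistent.

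## 1 Introduction

Applied researchers often adjust for covariates by reweighting. Matching, inverse propensity weighting, entropy balancing (Hainmueller, 2012), stable balancing (Zubizarreta, 2015), and imputation by least squares or by ridge with a fixed penalty all produce an estimator

$$\hat\theta=w_0+\sum_{i=1}^n w_iY_i, \tag{1.1}$$

in which the weights do not depend on the outcomes. We call such estimators ***outcome-free***. Their weights can be fixed before outcomes are seen, as Rubin (2008) recommends, and reused for many outcomes. How much accuracy does a researcher give up by committing to (1.1)?

The usual answer comes from Donoho (1994). With a fixed design, Gaussian errors and a convex class of regression functions, the best estimator of the form (1.1) has worst-case mean squared error (MSE) at most 1.25 times the minimax value. Juditsky and Nemirovski (2009) give a constant-factor result for discrete observations. This theory supports the finite-sample approach of Armstrong and Kolesár (2018, 2021) and Kallus (2020), and the balancing plug-in estimator of Qiu (2022).

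That answer conditions on the covariates, and so discards what is known about how they were generated. Such knowledge can be decisive (Robins and Ritov, 1997), and debiased estimators exploit it (Chernozhukov et al., 2018; Newey and Robins, 2018). Qiu (2022) contrasts the two approaches and asks whether finite-sample optimal weighting can keep up whenever the parameter is root-$n$ estimable. We ask this of the whole class (1.1), allowing the weights to use any available model for the design.

Let $R_n$ be the minimax root MSE over all estimators, and $L_n$ the minimax root MSE over outcome-free estimators. We work with bounded outcomes, independent source and target samples, and Riesz representers bounded in mean square. Our results are as follows.

| Source covariate density | Regression class | Guarantee | Obstruction |
|---|---|---|---|
| Known | Arbitrary | $L_{35n^2}\le4R_n+O(1/n)$ | $R_n\asymp n^{-b}$ with $L_n\asymp n^{-b/2}$, for any $b\in(0,1/2]$ |
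| Any density between two bounds | Convex, symmetric | $L_{n^5}\lesssim\log^3n\,(R_n+1/n)$ | $R_n\lesssim(\log n)^{-1/2}$ with $L_n\ge1/8$ |
| In a general model | Convex, symmetric | None | $R_n\lesssim n^{-1/2}$ with $L_n\ge1/12$ |

Each obstruction is a single model that does not change with $n$, and has a convex symmetric regression class and strict overlap. The first and third rows are sharp. In particular, with a known source distribution, root-$n$ estimability guarantees the weighting rate $n^{-1/4}$ and nothing faster. In the second row we do not claim that the exponents 5 and 3 are best possible.

The closest work studies particular weights under particular complexity conditions. Hirshberg et al. (2019) prove efficiency of minimax linear weights over reproducing kernel Hilbert spaces, and note that fixed-design risk is pessimistic relative to random-design risk. Efficiency under Donsker-type conditions is shown in arXiv:2510.16661 and, with a regression adjustment, by Hirshberg and Wager (2021). Qiu (2022) and Han and Ding (2026) treat sieves. Belloni et al. (2014), Athey et al. (2018) and Gu et al. (2026) show the benefits of fitting outcomes in high-dimensional and black-box models. To our knowledge, earlier work does not compare $L_n$ with $R_n$ over general random-design models.

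Our proofs borrow several ideas. The squaring argument parallels the derandomization of simultaneous-message protocols by Babai and Kimmel (1997), with a PAC-Bayes change of measure (McAllester, 1999) in place of their union bound. The second guarantee uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The last obstruction uses a median rule familiar from work on invalid instruments (Han, 2008).

Section 2 illustrates the problem and Section 3 sets up the framework. Sections 4 and 5 treat known and unknown source distributions. All proofs are in the Appendix.

## 2 Illustration: A counterfactual mean with many candidate controls

Suppose there are many binary controls, uniformly distributed among untreated units. The untreated outcome has a regression function that is linear in the controls, with coefficients in the unit $\ell_1$ ball. We want its average over the treated. Among the treated, one unknown control $j$ has its mean shifted by an amount of order $(\log j)^{-1/2}$.

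A researcher who looks at outcomes can threshold the estimated coefficients and impute. Coefficient $j$ is then estimated with error of order $\sqrt{\log j/n}$. Multiplying by the shift gives a bias of order $n^{-1/2}$, whichever control is shifted.

A researcher who does not look at outcomes must guard against every control. Among the first $e^{\sqrt n}$ controls, a shift of order $n^{-1/4}$ cannot be told apart from chance imbalances. Theorem 4.2 shows that every weighting estimator has worst-case error of at least this order. Theorem 4.1 shows that no root-$n$ problem is worse, provided the covariate distribution of the untreated is known.

## 3 General framework and related examples

### 3.1 Setup

Let $\mu$ be a known reference probability measure on a countably generated space $\mathcal X$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. We observe two independent i.i.d. samples.

- The ***source sample*** is $\{(X_i,Y_i)\}_{i=1}^n$. The covariate $X_i$ has density $g$ with respect to $\mu$, and $\mathbb E[Y_i\mid X_i]=\gamma(X_i)$.
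- The ***target sample*** is $\{Z_i\}_{i=1}^n$, drawn from $Q$.

The parameter is the average regression functional

$$\theta(Q,\gamma)=\mathbb E_Q[m(Z,\gamma)],$$

where $m$ is known and linear in $\gamma$. A model consists of nonempty classes $\mathcal G$, $\mathcal Q$ and $\mathcal H$.

**Assumption O.**

1. *Every combination $(g,Q,\gamma)\in\mathcal G\times\mathcal Q\times\mathcal H$ is allowed.*
2. *Each $\gamma\in\mathcal H$ satisfies $|\gamma|\le1$. Given $X$, the outcome may have any distribution on $[-1,1]$ with mean $\gamma(X)$.*
3. *For each $Q\in\mathcal Q$ there is a Riesz representer $\alpha_Q$ with $\|\alpha_Q\|\le A$ and $\theta(Q,\gamma)=\int\alpha_Q\gamma\,d\mu$ for all $\gamma\in\mathcal H$.*

Define

$$R_n=\inf_{\hat\theta}\ \sup\ \{\mathbb E(\hat\theta-\theta)^2\}^{1/2},$$

where the supremum is over the model and the infimum is over all estimators. Define $L_n$ in the same way over estimators (1.1). The weights $w_0,\dots,w_n$ may be any measurable functions of $\mathcal W=(X_1,\dots,X_n,Z_1,\dots,Z_n)$, and may depend on the model. Both risks are nonincreasing in $n$, and $R_n\le L_n\le A$. We call $\mathcal H$ symmetric if $\mathcal H=-\mathcal H$.

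### 3.2 Examples

**Example 3.1. Average treatment effect on the treated.** Condition on the group sizes, taken to be equal. The source consists of the untreated, and $Z$ is the covariate of a treated unit. Under unconfoundedness, $m(z,\gamma)=\gamma(z)$ gives the counterfactual mean of the treated. The propensity odds are proportional to $\alpha_Q/g$, so $(\mathcal G,\mathcal Q)$ is a model for the assignment mechanism.

**Example 3.2. Missing outcomes and auxiliary data.** The source consists of respondents or of a validation sample, and the target consists of units without outcomes (Chen et al., 2008). The source distribution is known when the validation sample is drawn by design from a known frame.

**Example 3.3. Policy effects.** For a known policy $\pi$, take $m(z,\gamma)=\gamma(\pi(z))$ (Stock, 1989). Then $\alpha_Q$ is the density of $\pi(Z)$ with respect to $\mu$.

## 4 A known source distribution

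When the source distribution is known, we take it as $\mu$, so that $\mathcal G=\{1\}$.

### 4.1 Turning any estimator into weights

Start with any estimator $T(V,U)$ based on a source sample $V$ and a target sample $U$, each of size $n$. For $\gamma\in\mathcal H$, let $P_\gamma$ be the law of a *simulated* source sample with covariates from $\mu$ and outcomes in $\{-1,1\}$ with regression function $\gamma$.

1. Split $35n^2$ target observations into blocks $U_1,\dots,U_M$ of size $n$, where $M=35n$.
2. For each $\gamma$, let $\hat t(\gamma)$ be the lower median of
$$\hat F_\gamma(t)=\frac1M\sum_{l=1}^MP_\gamma\{v:T(v,U_l)\le t\}. \tag{4.1}$$
3. Choose $\hat Q\in\mathcal Q$ so that $\theta(\hat Q,\cdot)$ is uniformly close to $\hat t$ on $\mathcal H$.

No actual outcome is used. The estimator $T$ only needs to work for one regression function at a time, but $\hat Q$ works for all of them at once.

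**Proposition 4.1.** *Suppose Assumption O holds, $1\in\mathcal G$, and $r>R_n$. There is a function $\hat Q$ of $35n^2$ target observations, with countably many values in $\mathcal Q$, such that for every $Q\in\mathcal Q$,*

$$\mathbb P\Big\{\sup_{\gamma\in\mathcal H}|\theta(\hat Q,\gamma)-\theta(Q,\gamma)|>4r\Big\}\le3e^{-0.7n}.$$

Weighting the source sample by $\alpha_{\hat Q}$ gives our first main result.

**Theorem 4.1.** *Suppose Assumption O holds and $\mathcal G=\{1\}$. For arbitrary $\mathcal H$ and $\mathcal Q$ and every $n$,*

$$L_{35n^2}\le4R_n+5A/n.$$

*In particular, if $R_n\lesssim n^{-b}$ with $b\in(0,1/2]$, then $L_n\lesssim n^{-b/2}$.*

**Remark 4.1.** The theorem imposes no convexity, smoothness, sparsity or entropy condition. Neither $\gamma$ nor $\alpha_Q$ needs to be consistently estimable in $L^2(\mu)$. The resulting estimator has the balancing plug-in form $\mathbb E_n[\alpha(X)Y]$. This theorem and Theorem 5.1 assert that weights exist; they make no claim about the cost of computing them.

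### 4.2 The squaring cannot be avoided

**Theorem 4.2.** *For every $b\in(0,1/2]$ there is a model satisfying Assumption O, with $\mathcal G=\{1\}$, $m(z,\gamma)=\gamma(z)$, $1/2\le\alpha_Q\le3/2$, and $\mathcal H$ convex and symmetric, in which*

$$R_n\asymp n^{-b}\qquad\text{and}\qquad L_n\asymp n^{-b/2}.$$

*For $b=1/2$, one can take $\mathcal H$ to be an $\ell_1$ ball of linear functions and $\mathcal Q$ to be convex.*

**Remark 4.2.** The lower bound applies to every choice of balancing criterion, basis and penalty that ignores the outcomes. Thus root-$n$ estimability and convexity do not imply that any weighting estimator is uniformly root-$n$ consistent. This is compatible with the efficiency results cited in the Introduction, which restrict the size of the regression class. The models in Theorems 4.2 and 5.2 have infinitely many candidate controls.

## 5 An unknown source distribution

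### 5.1 A guarantee under overlap alone

For $\Lambda>1$, let $\mathcal G_\Lambda$ be the set of all densities with $1/\Lambda\le g\le\Lambda$. This describes a researcher who specifies a regression class but has no model for selection into the source.

**Theorem 5.1.** *Suppose Assumption O holds, $\mathcal G=\mathcal G_\Lambda$, and $\mathcal H$ is convex and symmetric. There is a constant $C$, depending only on $A$ and $\Lambda$, such that for arbitrary $\mathcal Q$ and every $n\ge2$,*

$$L_{n^5}\le C\log^3n\,(R_n+1/n).$$

*In particular, if some estimator attains a polynomial rate, then so does some outcome-free estimator.*

**Remark 5.1.** If no good weights exist, duality gives a prior under which the parameter is large but each outcome has nearly zero mean given the covariates. A nonlinear estimator could still succeed under this prior by learning about $\gamma$ from the outcomes. We use convexity to subtract what can be learned. What remains acts like an unobserved confounder, and selection on it hides the parameter from every estimator.

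### 5.2 When weighting is inconsistent

**Theorem 5.2.** *There are two models satisfying Assumption O, each with $\mathcal Q=\{\mu\}$, $m(z,\gamma)=\gamma(z)$, and $\mathcal H$ convex and symmetric, with the following properties.*

*(i) In the first, $\mathcal G\subset\mathcal G_2$, $R_n\le\sqrt{12/n}$, and $L_n\ge1/12$ for every $n$.*

*(ii) In the second, $\mathcal G=\mathcal G_2$, $R_n\lesssim(\log n)^{-1/2}$, and $L_n\ge1/8$ for every $n$.*

In (i), the source consists of three sites, and one unknown site selects on one unknown control. The median of the three site averages is root-$n$ consistent. The covariates do not reveal which site is affected, so weights cannot avoid it.

Part (ii) shows that the failure does not require a restricted selection model. It also shows that the factor $\log^3n$ in Theorem 5.1 cannot be replaced by $o(\sqrt{\log n})$, even if $n^5$ is replaced by an arbitrarily large sample size.

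# Appendix

## Notations

We write KL for Kullback–Leibler divergence, TV for total variation distance, $I(\cdot\,;\cdot)$ for mutual information and $H(\cdot\mid\cdot)$ for conditional entropy. For a random variable, $\|\cdot\|_2$ is its root mean square. Under $\mathbb E_\mu$, all covariates are i.i.d. from $\mu$. All lower bounds use outcomes in $\{-1,1\}$.

## A Proofs of main results

### Proof of Proposition 4.1

Take $T$ with worst-case root MSE at most $r_0$, where $0<r_0<r$, and fix $Q$. For a source sample $v$, let $F_v$ be the distribution function of $T(v,U_1)$, and let $\hat F_v$ be its empirical version from the $M$ blocks. Put $\Delta(v)=\sup_t|\hat F_v(t)-F_v(t)|$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P\{\Delta(v)>t\}\le2e^{-2Mt^2}$. Hence $\mathbb Ee^{M\Delta(v)^2}\le3$ for each $v$. Let $P_0$ be the simulated law with $\gamma=0$. By Fubini's theorem and Markov's inequality, with probability at least $1-3e^{-0.7n}$,

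$$\int e^{M\Delta^2}dP_0\le e^{0.7n}.$$

Work on this event. For every $\gamma$ we have $\mathrm{KL}(P_\gamma\Vert P_0)\le n\log2$. The Donsker–Varadhan inequality gives

$$M\int\Delta^2dP_\gamma\le\mathrm{KL}(P_\gamma\Vert P_0)+\log\int e^{M\Delta^2}dP_0\le1.4n.$$

Thus $\int\Delta\,dP_\gamma\le1/5$ simultaneously for all $\gamma$. So $\hat F_\gamma$ is uniformly within $1/5$ of the distribution function of $T$ under $(1,Q,\gamma)$. That distribution puts mass at least $3/4$ within $2r_0$ of $\theta(Q,\gamma)$. Since $3/4-1/5>1/2$,

$$\sup_{\gamma\in\mathcal H}|\hat t(\gamma)-\theta(Q,\gamma)|\le2r_0.$$

Take countable subsets $\mathcal H_0\subset\mathcal H$ and $\mathcal Q_0\subset\mathcal Q$ that are dense in $L^2(\mu)$, identifying $Q$ with $\alpha_Q$. Let $\hat Q$ be the first element of $\mathcal Q_0$ with $\sup_{\mathcal H_0}|\theta(\hat Q,\cdot)-\hat t|\le2r$, or a fixed element if there is none. This choice is measurable. On our event such an element exists, and it is within $4r$ of $\theta(Q,\cdot)$ on $\mathcal H_0$. Continuity extends the bound to $\mathcal H$. □

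### Proof of Theorem 4.1

Let $N=35n^2$ and $\hat\theta=N^{-1}\sum_{i\le N}\alpha_{\hat Q}(X_i)Y_i$. Given the target sample, its mean is $\theta(\hat Q,\gamma)$ and its variance is at most $A^2/N$. Proposition 4.1 gives

$$\|\theta(\hat Q,\gamma)-\theta(Q,\gamma)\|_2\le4r+2\sqrt3\,Ae^{-0.35n}\le4r+4A/n. \tag{A.1}$$

Add $A/\sqrt N\le A/n$ and let $r\downarrow R_n$. □

### Proof of Theorem 4.2

It suffices to show $R_n\lesssim n^{-b}$ and $L_n\gtrsim n^{-b/2}$. Theorem 4.1 then supplies both reverse inequalities.

**Case $b=1/2$.** Let $\mu$ be uniform on $\{-1,1\}^{\mathbb N}$ and put $\delta_j=\frac12\{\log(j+2)\}^{-1/2}$. The classes consist of

$$\gamma=\sum_j\beta_jx_j\ \text{ with }\sum_j|\beta_j|\le1,\qquad \alpha=1+\sum_ja_jx_j\ \text{ with }\sum_j|a_j|/\delta_j\le1.$$

Here $Q$ has density $\alpha$, so $\theta=\sum_ja_j\beta_j$.

Let $\hat\beta_j=n^{-1}\sum_iX_{ij}Y_i$ and $\tau_j=\{8\log(j+2)/n\}^{1/2}$. Set $\tilde\beta_j=\hat\beta_j\mathbf 1\{|\hat\beta_j|>2\tau_j\}$, which is nonzero for only finitely many $j$. Consider $\hat\theta=n^{-1}\sum_i\sum_j\tilde\beta_jZ_{ij}$. Its mean given the source sample is $\sum_ja_j\tilde\beta_j$, and

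$$\Big\|\sum_ja_j(\tilde\beta_j-\beta_j)\Big\|_2\le\sum_j|a_j|(2\tau_j+n^{-1/2})\lesssim n^{-1/2}.$$

Its conditional variance is at most $\frac{3}{2n}\sum_j\tilde\beta_j^2$. If $|\beta_j|>\tau_j$, then $\mathbb E\tilde\beta_j^2\le\beta_j^2+1/n\le2\beta_j^2$. Otherwise Hoeffding's inequality gives $\mathbb E\tilde\beta_j^2\le2(j+2)^{-4}$. Hence $R_n\lesssim n^{-1/2}$.

For the lower bound, take $p=\lceil e^{\sqrt n}\rceil$ and the uniform prior on the pairs $\alpha_j=1+\delta_px_j$, $\gamma_j=x_j$, $j\le p$. Then $\theta=\delta_p\asymp n^{-1/4}$. The $\gamma_j$ are orthonormal, so the quantity $v$ in Lemma B.1 satisfies

$$v\le n\{(1+\delta_p^2)^n/p\}^{1/2}\le ne^{-3\sqrt n/8}.$$

That lemma gives $L_n\gtrsim n^{-1/4}$.

**Case $b<1/2$.**

*Step 1: the model.* Under $\mu$, the covariate has the following independent coordinates:

- a resolution $k\ge0$, with probabilities $\nu_k=1/\{(k+1)(k+2)\}$;
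- a uniform variable $u$ on $(0,1]$;
- uniform signs $\xi_{s,j}$ and $\phi_s$, for $s,j\ge1$;
- uniform points $\psi_s$ on the complex unit circle, for $s\ge1$.

For each scale $s\ge1$, put $N_s=4^s$, $p_s=\lceil e^{4N_s}\rceil$ and $d_{s,k}=20\cdot4^{s+k}$. The cell of a point at scale $s$ is $c_s=(k,\lceil d_{s,k}u\rceil)$. There are $d_{s,k}$ cells of resolution $k$.

For $j\le p_s$, assign a sign $e_{s,j}(c)$ to each cell so that, for every $k$ and all $j\ne j'$,

$$\Big|d_{s,k}^{-1}\sum_{c\text{ of resolution }k}e_{s,j}(c)e_{s,j'}(c)\Big|\le2^{-k}. \tag{A.2}$$

For each $(s,k)$, random signs fail with probability at most $p_s^2e^{-10N_s}<1$, so such a choice exists. Let $\omega_{s,j}$ be cube roots of unity, to be chosen in Step 2. Define

$$\alpha_{s,j}=1+\tfrac142^{-bs}\xi_{s,j}+\tfrac14e_{s,j}(c_s)\phi_s,\qquad \gamma_{s,j}=\tfrac12\xi_{s,j}+\tfrac12e_{s,j}(c_s)\operatorname{Re}(\omega_{s,j}\bar\psi_s).$$

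Let $\mathcal Q$ consist of the laws $Q_{s,j}$ with densities $\alpha_{s,j}$. Let $\mathcal H$ consist of all $\gamma=\sum t_{s,j}\gamma_{s,j}$ with real coefficients and $\sum|t_{s,j}|\le1$. Then $\theta(Q_{s,j},\gamma)=2^{-bs}t_{s,j}/8$.

*Step 2: weighting estimators.* Fix $s$ and the sample size $N_s$. Use the uniform prior on the pairs $(\alpha_{s,j},\gamma_{s,j})$. If the $\omega_{s,j}$ are independent and uniform, distinct $\gamma_{s,j}$ have expected inner product zero. The likelihood ratios $\ell_j$ in Lemma B.1 do not depend on the $\omega_{s,j}$. Hence some choice satisfies

$$\mathbb E_\mu\Big\|p_s^{-1}\sum_j\ell_j\gamma_{s,j}\Big\|^2\le(9/8)^{N_s}/p_s\le e^{-3N_s}.$$

Fix this choice. Then $v\le1$, and Lemma B.1 gives $L_{N_s}\ge N_s^{-b/2}/16$. By monotonicity, $L_n\gtrsim n^{-b/2}$ for all $n$.

*Step 3: a nonlinear estimator.* For each $s$ with $2^s\le n$, choose $k=k_s$ so that $4^k\le n2^{-s}<4^{k+1}$. Write $d=d_{s,k}$ and define

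$$T_s=\frac{16d}{\nu_k^2n^2}\sum_{i,i'}\psi_s(X_i)Y_i\,\phi_s(Z_{i'})\,\mathbf 1\{c_s(X_i)=c_s(Z_{i'})\text{, of resolution }k\}.$$

Each such cell $c$ has $\mu(c)=\nu_k/d$, and

$$\mathbb E[\psi_sY\mathbf 1_c]=\frac{\mu(c)}4\sum_jt_{s,j}\omega_{s,j}e_{s,j}(c),\qquad \mathbb E_{Q_{s,j}}[\phi_s\mathbf 1_c]=\frac{\mu(c)}4e_{s,j}(c).$$

By (A.2), $|\mathbb ET_s-t_{s,j}\omega_{s,j}|\le2^{-k}$ under $Q_{s,j}$. If $Q$ belongs to another scale, then $\mathbb ET_s=0$.

The statistic $T_s$ is a two-sample U-statistic. Both one-sample projections of its kernel are bounded by $24/\nu_k$, and the kernel has second moment at most $384d/\nu_k^2$. Therefore

$$\|T_s-\mathbb ET_s\|_2\lesssim\nu_k^{-1}(n^{-1/2}+\sqrt d/n)\lesssim(k+1)^22^{-k}.$$

Let $\Phi(z)=\operatorname{Re}(z^3)/|z|^2$, with $\Phi(0)=0$. This function is 3-Lipschitz, and $\Phi(t\omega)=t$ for real $t$ and every cube root of unity $\omega$. Set

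$$\hat\theta=\tfrac18\sum_{s:\,2^s\le n}2^{-bs}\Phi(T_s).$$

If the true scale has $2^s>n$, then $|\theta|\le n^{-b}$. Also $2^{-bs}\lesssim n^{-b}4^{bk_s}$, and each $k$ equals $k_s$ for at most two scales. Hence

$$\|\hat\theta-\theta\|_2\lesssim n^{-b}+n^{-b}\sum_{k\ge0}(k+1)^22^{-(1-2b)k}\lesssim n^{-b}.\qquad\square$$

### Proof of Theorem 5.1

We use the notation of Appendix B.2. Since $L_N\le A$ for all $N$, we may assume that $n$ exceeds a constant depending on $\Lambda$. Take $r>R_n$ and put $r'=r+A/n$. In Steps 1 and 2, fix $Q$ and write $\theta(\gamma)=\theta(Q,\gamma)$.

*Step 1: duality.* Let $N_0=n^4$ and $B=32\Lambda r'\sqrt{n'}$. Consider estimators

$$N_0^{-1}\sum_{i\le N_0}w_i(X_1,\dots,X_i)Y_i,\qquad\text{with }\|w_i(x_1,\dots,x_{i-1},\cdot)\|\le B\text{ a.e.} \tag{A.3}$$

These weights form a weakly compact convex subset of $\prod_iL^2(\mu^i)$. The difference between $\theta(\gamma)$ and the mean of (A.3) is affine and weakly continuous in $w$. It is also odd in $\gamma$.

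We apply the minimax theorem of Fan (1953): minimum and supremum commute for a function affine in each of two convex arguments and continuous in the first, when the first ranges over a compact set. The smallest worst-case absolute bias of (A.3) therefore equals

$$\sup_\Pi\Big\{\mathbb E\theta(\gamma)-B\,\mathbb E\big\|\mathbb E[g\gamma\mid\mathcal F]\big\|\Big\}. \tag{A.4}$$

Here $\Pi$ ranges over finitely supported priors on $(g,\gamma)$, the index $i$ is uniform on $\{1,\dots,N_0\}$, and $\mathcal F=(i,X_1,\dots,X_{i-1})$.

*Step 2: bound (A.4).* Fix $\Pi$ and draw a sketch $D$ of $\gamma$ using independent randomness. Define $\bar\gamma$, $\bar\gamma_D$, $\sigma$ and $e$ as in Appendix B.2, with $\nu$ the posterior of $\gamma$ given $\mathcal F$. Put $\bar g=\mathbb E[g\mid\mathcal F]$ and $\bar g_D=\mathbb E[g\mid\mathcal F,D]$. Then

$$\mathbb E[g\gamma\mid\mathcal F]=\bar g\bar\gamma+\mathbb E[(\bar g_D-\bar g)\bar\gamma_D\mid\mathcal F]+\mathbb E[g(\gamma-\bar\gamma_D)\mid\mathcal F].$$

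The last term is at most $\Lambda\sigma$ in absolute value, and $\bar g\ge1/\Lambda$. Thus, pointwise,

$$e\le\Lambda\big|\mathbb E[g\gamma\mid\mathcal F]\big|+\Lambda\,\mathbb E\big[|\bar g_D-\bar g|\,\big|\,\mathcal F\big]. \tag{A.5}$$

The functions $\bar g_D$ and $\bar g$ are conditional densities of $X_i$ and are bounded by $\Lambda$. Squared Hellinger distance is at most KL, so the chain rule gives

$$\mathbb E\|\bar g_D-\bar g\|^2\le\frac{4\Lambda}{N_0}I(X_1,\dots,X_{N_0};D)\le\frac{8\Lambda K\log q}{N_0}\lesssim\frac{\log n}n.$$

The second inequality holds because a sketch consists of independent locations and fewer than $2K$ labels, each with $q$ possible values.

Now apply Lemma B.3 given $\mathcal F$, take expectations, and use (A.5):

$$\mathbb E\theta(\gamma)=\mathbb E\theta(\bar\gamma)\le Cr'\log^3n+B\,\mathbb E\big\|\mathbb E[g\gamma\mid\mathcal F]\big\|+Cr'\sqrt{\log n}.$$

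Hence some estimator (A.3) has worst-case bias $O(r'\log^3n)$. Its second moment is at most $\Lambda B^2\lesssim nr'^2$. Averaging it over $n$ independent blocks uses $n^5$ source observations and gives root MSE $O(r'\log^3n)$.

*Step 3: unknown $Q$.* Compute $\hat Q$ from Proposition 4.1 and use the weights just constructed for $\hat Q$. It takes countably many values and is independent of the source sample. Add the error (A.1) and let $r\downarrow R_n$. □

### Proof of Theorem 5.2

We use one elementary bound. If a covariate cell has source probability $\pi$, the average outcome in it, set to zero when it is empty, estimates the cell mean with MSE at most $2/(n\pi)$.

**Model (i).** Under $\mu$, let $S$ be uniform on $\{1,2,3\}$ and let $\xi_1,\xi_2,\dots$ be independent uniform signs. Take

$$\mathcal H=\Big\{c+\sum_l\beta_l\xi_l:|c|+\sum_l|\beta_l|\le1\Big\},\qquad\mathcal G=\big\{1+\tfrac12\xi_l\mathbf 1\{S=\iota\}:\iota\in\{1,2,3\},\ l\ge1\big\}.$$

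Then $\theta=c$. Each site has probability $1/3$, and two sites have mean outcome $c$. The error of the median of the site averages is at most the larger of those two errors. Hence $R_n^2\le12/n$.

**Model (ii).** Under $\mu$, draw $k\ge1$ with probability $2^{-k}$, and then a uniform subset $S\subset\{1,\dots,4k\}$ of size $2k$. Let $\xi_{j,l}$, $j,l\ge1$, be independent uniform signs. Let $\mathcal H$ consist of

$$\gamma(k,S,\xi)=c+\sum_{j\in S}\sum_l\beta_{k,j,l}\xi_{j,l},\qquad|c|\le\tfrac12,\quad\sup_k\sum_{j,l}|\beta_{k,j,l}|\le\tfrac12.$$

Again $\theta=c$. Fix $k$ and put $b_j=(\sum_l\beta_{k,j,l}^2)^{1/2}$, so that $\sum_jb_j\le1/2$. If $J$ indexes the $k$ largest $b_j$, then $\sum_{j\notin J}b_j^2\le1/(4k)$. Within a cell $(k,S)$, the source density of $\xi$ is at most 4. By Cauchy–Schwarz, every cell with $S\cap J=\emptyset$ has mean outcome within $k^{-1/2}$ of $c$.

Let $\bar Y_S$ be the cell averages at this $k$, and let $\epsilon$ be their largest estimation error. Choose $(\hat c,\hat J)$ with $|\hat J|=k$ to minimize $\max_{S\cap\hat J=\emptyset}|\bar Y_S-\hat c|$. The minimum is at most $k^{-1/2}+\epsilon$. Some $S$ is disjoint from $J\cup\hat J$, so

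$$|\hat c-c|\le2(k^{-1/2}+\epsilon).$$

There are at most $16^k$ cells, each with source probability at least $32^{-k}/2$. Thus $\mathbb E\epsilon^2\le4\cdot512^k/n$. For large $n$, taking $k=\lfloor(\log n)/7\rfloor$ gives $R_n\lesssim(\log n)^{-1/2}$.

**Lower bounds.** Fix $n$ and draw $l$ uniformly from $\{1,\dots,p\}$. In model (i), draw $\iota$ uniformly from $\{1,2,3\}$ and set

$$g=1+\tfrac12\xi_l\mathbf 1\{S=\iota\},\qquad\gamma=\tfrac1{12}-\tfrac12\xi_l.$$

In model (ii), draw $\iota=(\iota_k)_{k\ge1}$ with $\iota_k$ uniform on $\{1,\dots,4k\}$, and set

$$g=1+\tfrac12\xi_{\iota_k,l},\qquad\gamma=\tfrac18-\tfrac12\mathbf 1\{\iota_k\in S\}\xi_{\iota_k,l}.$$

In both cases Bayes' rule gives

$$\mathbb E\big|\mathbb E[\gamma(X_i)\mid\mathcal W]\big|=\mathbb E_\mu\Big|\frac1p\sum_{l\le p}G_l\Big|,\qquad G_l=\mathbb E_\iota\Big[\gamma_{\iota,l}(X_i)\prod_{i'\le n}g_{\iota,l}(X_{i'})\Big].$$

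Condition on all covariates other than the $\xi$'s. The $G_l$ are then i.i.d. and bounded by $(3/2)^n$. Their mean is $\frac1{12}-\frac14\cdot\frac13=0$ in (i), and $\frac18-\frac14\cdot\frac12=0$ in (ii). Hence $v\to0$ in Lemma B.1 as $p\to\infty$. Since $\theta$ equals $1/12$ and $1/8$ respectively, the lower bounds follow. □

## B Additional technical results

### B.1 A lower bound for weighting estimators

**Lemma B.1.** *Suppose Assumption O holds and $\mathcal H$ is symmetric and contains 0. For any prior on $(g,Q,\gamma)$,*

$$L_n\ge\frac{\mathbb E\theta}{1+\sqrt v},\qquad v=\sum_{i\le n}\mathbb E\big(\mathbb E[\gamma(X_i)\mid\mathcal W]\big)^2.$$

*If $g=1$ and the prior is uniform on $p$ pairs $(Q_j,\gamma_j)$, where $Q_j$ has $\mu$-density $\alpha_j$, then*

$$v\le n\Big(\mathbb E_\mu\Big\|\frac1p\sum_j\ell_j\gamma_j\Big\|^2\Big)^{1/2},\qquad\ell_j=\prod_{i\le n}\alpha_j(Z_i).$$

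*Proof.* Suppose (1.1) has worst-case root MSE $r<\infty$. At $\gamma=0$ the outcomes are independent signs, so $\mathbb E\sum_{i=0}^nw_i^2\le r^2$ for every $(g,Q)$. Comparing the biases at $\gamma$ and $-\gamma$ gives $\theta\le r+\mathbb E\sum_{i\ge1}w_i\gamma(X_i)$. Average over the prior, condition on $\mathcal W$, and apply Cauchy–Schwarz to obtain $\mathbb E\theta\le r+r\sqrt v$.

For the second claim, let $\bar\gamma=\sum_j\ell_j\gamma_j/\sum_j\ell_j$ be the posterior mean. Since $\|\bar\gamma\|\le1$,

$$v=n\mathbb E\|\bar\gamma\|^2\le n\mathbb E\|\bar\gamma\|=n\mathbb E_\mu\Big\|\frac1p\sum_j\ell_j\gamma_j\Big\|.$$

Apply Cauchy–Schwarz once more. □

### B.2 Lemmas supporting Theorem 5.1

Put $n'=\lceil2\Lambda n\rceil$, $K=n^3$, $h=n^{-2}$ and $q=2n^2+1$. Let $\gamma^\circ$ be $\gamma$ rounded toward zero to a multiple of $h$. It has at most $q$ possible values.

Let $O_j=(X_j',\gamma^\circ(X_j'))$, where the $X_j'$ are i.i.d. from $\mu$. A ***sketch*** of $\gamma$ is $D=(J,O_1,\dots,O_J)$, where $J$ is independent and uniform on $\{K,\dots,2K-1\}$.

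For $\gamma$ drawn from a finitely supported law $\nu$ on $\mathcal H$, define the following functions of $x$:

$$\bar\gamma=\mathbb E\gamma,\quad\bar\gamma_D=\mathbb E[\gamma\mid D],\quad\sigma_D=\mathbb E\big[|\gamma-\bar\gamma_D|\,\big|\,D\big],\quad\sigma=\mathbb E\sigma_D,\quad e=(|\bar\gamma|-\Lambda^2\sigma)_+.$$

**Lemma B.2.** *Let $\Gamma(D)$ be the KL divergence of the law of $(O_{J+1},\dots,O_{J+n'})$ given $D$ from the product of its marginals. Then $\mathbb E\Gamma(D)\le n'^2\log q/K$.*

*Proof.* Put $H_j=H(\gamma^\circ(X_{j+1}')\mid X_{j+1}',O_1,\dots,O_j)$. By exchangeability, this sequence is nonincreasing, and it lies in $[0,\log q]$. By the chain rule,

$$\mathbb E[\Gamma(D)\mid J=j]=\sum_{i=0}^{n'-1}(H_j-H_{j+i})\le n'(H_j-H_{j+n'}).$$

The sum of $H_j-H_{j+n'}$ over $j$ telescopes to at most $n'\log q$. □

**Lemma B.3.** *Assume the conditions of Theorem 5.1. Fix $Q$, take $r>R_n$, and put $r'=r+A/n$. For all $n$ above a constant depending on $\Lambda$, and every finitely supported $\nu$,*

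$$\theta(\bar\gamma)\le C_\Lambda r'\log^3n+32r'\sqrt{n'}\,\|e\|.$$

*Proof.* We construct two mixtures whose parameters are close to $\pm\eta\theta(\bar\gamma)$ and whose data distributions are close. Put

$$\kappa=\frac{\Lambda-1}{\Lambda+1},\qquad\eta_0=\frac{\kappa}{24\Lambda^2\log^3n},\qquad\eta=\min\Big\{\eta_0,\frac1{16\sqrt{n'}\|e\|}\Big\}.$$

All $o(1)$ terms below depend only on $n$ and $\Lambda$.

*Step 1: a random regression function.* Let $M=\lceil n^{2/3}\rceil$. Draw independent copies $D_1,\dots,D_M$ of $D$, and call the collection $\mathcal D$. Given $\mathcal D$, draw all $\gamma_l,\gamma_l'$ independently, each from $\nu(\cdot\mid D_l)$. Define

$$u=\sum_{l\le M}\frac1{2l\log n}\cdot\frac{\gamma_l-\gamma_l'}2,\qquad\gamma^*=\eta\bar\gamma+u.$$

For large $n$, the coefficients $1/(2l\log n)$ sum to at most $1/2$, and $\eta\le1/2$. Hence $\pm\gamma^*\in\mathcal H$.

The average of $\alpha_Q(X_j')\gamma^\circ(X_j')$ over the sketch $D_l$ estimates both $\theta(\gamma_l)$ and $\theta(\gamma_l')$ with root MSE at most $A(K^{-1/2}+h)\le2A/n$. Therefore

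$$\|\theta(\gamma^*)-\eta\theta(\bar\gamma)\|_2\le A/n. \tag{B.1}$$

*Step 2: the spread of $u$.* Put $s(x)=\mathbb E[|u(x)|\mid\mathcal D]$. Given $\mathcal D$, the summands of $u$ are independent and centered. Jensen's inequality gives

$$s(x)\ge\max_{l\le M}\frac{\sigma_{D_l}(x)}{4l\log n}.$$

Fix $x$ with $\sigma=\sigma(x)\ge n^{-1/2}$. The variable $\sigma_D(x)$ lies in $[0,1]$ and has mean $\sigma$, so $\int_{\sigma/2}^1\mathbb P\{\sigma_D(x)>\lambda\}d\lambda\ge\sigma/2$. Hence for some $\lambda\le1$, the probability $\pi=\mathbb P\{\sigma_D(x)>\lambda\}$ satisfies

$$\lambda\pi\ge\frac{\sigma}{2\log(2/\sigma)}\ge\frac{\sigma}{2\log n}.$$

Let $l_0=\lceil2\log n/\pi\rceil$. Then $l_0\le3\log n/\pi\le6\sqrt n\log^2n\le M$ for large $n$. With probability at least $1-n^{-2}$, some $l\le l_0$ has $\sigma_{D_l}(x)>\lambda$. Thus, for every $x$, with probability at least $1-n^{-2}$,

$$s(x)\ge\frac{\sigma(x)-n^{-1/2}}{24\log^3n}. \tag{B.2}$$

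Let $E$ be the set of $x$ where (B.2) fails. Then $\mathbb E\mu(E)\le n^{-2}$.

*Step 3: a random source density.* Define $u^\circ$ as $u$, with $\gamma_l,\gamma_l'$ replaced by their rounded versions. Then $|u^\circ-u|\le h$, and $u^\circ(x)$ is symmetric given $\mathcal D$. For a function $\tau$ with $|\tau|\le1$ that depends only on $\mathcal D$, put

$$a(x)=\frac{1-\kappa\tau(x)\operatorname{sign}u^\circ(x)}{1+\kappa}\in[1/\Lambda,1],\qquad g^*=\frac{a}{\int a\,d\mu}\in\mathcal G_\Lambda.$$

By symmetry, $\mathbb E[a(x)\mid\mathcal D]=\bar a:=1/(1+\kappa)$, and

$$\rho(x):=\mathbb E[a(\eta\bar\gamma+u^\circ)(x)\mid\mathcal D]=\bar a\big\{\eta\bar\gamma(x)-\kappa\tau(x)\mathbb E[|u^\circ(x)|\mid\mathcal D]\big\}.$$

Choose $\tau(x)$ to minimize $|\rho(x)|$. By (B.2) and $|\bar\gamma|\le e+\Lambda^2\sigma$,

$$|\rho|\le\eta e+\eta_0\Lambda^2n^{-1/2}+h+\mathbf 1_E.$$

It follows that

$$2\sqrt{n'}\,\mathbb E\|\rho\|\le1/8+o(1). \tag{B.3}$$

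*Step 4: the mixtures are close.* Let $P_\pm$ be the laws of a source sample of size $n$ under the random pairs $(g^*,\pm\gamma^*)$. The law $P_-$ is obtained from $P_+$ by changing the signs of all outcomes.

Generate the sample by proposing $X\sim\mu$ and accepting with probability $a(X)$. For each proposal, record $X$, whether it is accepted, and the outcome if it is. The first $n'$ records contain $n$ acceptances except with probability $e^{-n/4}$. It therefore suffices to compare these records with their sign-changed versions. Condition on $\mathcal D$ and make two replacements.

- Generate outcomes with mean $\eta\bar\gamma+u^\circ$ instead of $\gamma^*$. This changes the law by at most $n'h=o(1)$ in TV. Each record is now a fixed randomized function of $X$ and the $2M$ rounded function values at $X$.
- Replace the joint law of these $n'$ inputs by the product of its marginals. Given the locations, the $2M$ vectors of function values are independent, so the KL divergence is $2\sum_l\Gamma(D_l)$. By Pinsker's inequality and Lemma B.2, the expected TV change is at most $(Mn'^2\log q/K)^{1/2}=o(1)$.

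The records are now i.i.d. Given $X=x$, acceptance with outcome $\pm1$ has probability $\{\bar a\pm\rho(x)\}/2$. Since $\bar a\ge1/2$, the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between one record and its sign change is at most $4\|\rho\|^2$. For $n'$ records, the TV distance is therefore at most $2\sqrt{n'}\|\rho\|$. Averaging over $\mathcal D$ and using (B.3),

$$\mathrm{TV}(P_+,P_-)\le1/8+o(1)<1/2.$$

*Step 5: conclusion.* Take an estimator $T$ with worst-case root MSE at most $r$, and supply it with an independent target sample from $Q$. By (B.1), $\|T\mp\eta\theta(\bar\gamma)\|_2\le r'$ under $P_\pm$.

If $\eta\theta(\bar\gamma)>2r'$, Chebyshev's inequality gives $P_+(T>0)>3/4$ and $P_-(T>0)<1/4$. This contradicts Step 4. Hence

$$\theta(\bar\gamma)\le2r'/\eta\le2r'/\eta_0+32r'\sqrt{n'}\|e\|.\qquad\square$$
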